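# On Bayesian Adaptation to Densities That May Vanish

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a prior, independent of the sample size, on log spline densities on the unit interval. The splines have variable order and variable dyadic knots, at which they may jump. If the true density is Hölder of any order $\beta>0$, then the posterior contracts at the minimax rate $n^{-\beta/(2\beta+1)}$, without a logarithmic factor, in every $L_r$-norm with $1\le r<\infty$. The density need not be bounded away from zero. The result is also local: the rate holds on any dyadic interval on which the density is $\beta$-Hölder, whatever the distribution is elsewhere. In contrast, mixtures of flat priors on log splines of a fixed order $q\ge2$ with equidistant knots contract in $L_2$ no faster than $n^{-3/8}$ at the density $2x$, for any model weights.

**Key words:** Posterior distribution, rate of contraction, adaptation, log splines, zeros of a density, local smoothness.

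**Mathematics Subject Classifications:** 62G07, 62G20, 62F15.

## 1. INTRODUCTION AND RESULTS

Let $X_1,\ldots,X_n$ be a random sample from a density $p_0$ on $[0,1)$. Over a Hölder ball of order $\beta$, the minimax rate of estimation in the $L_r$-norm, $1\le r<\infty$, is $\epsilon_{n,\beta}=n^{-\beta/(2\beta+1)}$. Wavelet estimators attain this rate without knowledge of $\beta$ and without a lower bound on $p_0$; see e.g. Kerkyacharian, Picard and Tribouley (1996). We show that a posterior distribution can do the same.

Our starting point is the log spline model of Stone (1990). Let $B_J$ be the vector of the $J=q+K-1$ B-splines of order $q$ with simple knots at $1/K,\ldots,(K-1)/K$, and let $p_{J,\theta}=\exp(\theta^TB_J-c_J(\theta))$, where $c_J(\theta)$ is the norming constant. Ghosal, Lember and van der Vaart (2003) put flat priors on the sets $\{\theta\in[-M,M]^J:\theta^T1=0\}$ and mix over finitely many dimensions, which depend on $n$. Their main theorem gives the $L_2$-rate $\sqrt{\log n}\,\epsilon_{n,\beta}$. It requires that $\beta$ belongs to a given finite set of integers, that $p_0$ is bounded away from zero, and that $M$ is large relative to $\|\log p_0\|_\infty$.

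Results without the logarithmic factor were later given by Huang (2004), Ghosal, Lember and van der Vaart (2008) and Xing (2008). Gao and Zhou (2016) obtained the exact rate over a continuum of Sobolev classes of log densities, with a prior that does not depend on $n$. Castillo (2014) and Naulet (2022) studied the supremum norm. The smooth densities treated in these papers are bounded away from zero. Shen, Tokdar and Ghosal (2013) allow small values, at a logarithmic cost, under integrability conditions on the ratios of the derivatives of $p_0$ to $p_0$. Norets and Stenborg Petterson (2026) impose smoothness on a normalized square root of the density. Their adaptive rate is exact if this root is bounded away from zero, and has a logarithmic factor if it may vanish. Ročková and Rousseau (2024) proved local adaptation of posteriors in white noise and regression models.

Zeros are a real obstacle to the usual method of proof. Let $\phi$ be a smooth density that vanishes on $[0,1/2]$, and let $w$ be a smooth function supported in $(0,1)$ with $\int w=0$ and $\|w\|_\infty=1/2$. The densities
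$$
(1-K^{-\beta})\phi(x)+K^{-\beta}\Big(1+\sum_{k=0}^{K-1}b_k\,w(2Kx-k)\Big),\qquad b\in\{0,1\}^K,
$$
lie in a fixed Hölder ball. By the Varshamov–Gilbert bound, $e^{cK}$ of them are separated by a multiple of $K^{-\beta/2}$ in Hellinger distance. Take $K$ to be a small multiple of $\epsilon_{n,\beta}^{-2/\beta}=(n\epsilon_{n,\beta}^2)^2$. Then every prior gives mass at most $\exp(-c'(n\epsilon_{n,\beta}^2)^2)$ to the Hellinger ball of radius $\epsilon_{n,\beta}$ around one of these densities. Thus no prior satisfies the standard prior mass bound $\exp(-Cn\epsilon_{n,\beta}^2)$ of Ghosal, Ghosh and van der Vaart (2000) uniformly over this Hölder ball.

We construct our prior in two steps, first for the knots and orders and then for the coefficients. A dyadic interval $I=[k2^{-j},(k+1)2^{-j})\subset[0,1)$ has level $j(I)=j$ and local coordinate $y_I(x)=2^jx-k$. For a family $\mathcal A$ of dyadic intervals, $T(\mathcal A)$ denotes the tree of all dyadic intervals that contain a member of $\mathcal A$. Inclusions are not necessarily strict.

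A *model* $m$ is a finite, possibly empty, family $\mathcal A$ of dyadic intervals, together with an integer order $d_I\ge1$ for each $I\in\mathcal A$. The intervals may be nested. The *height* of $I\in T(\mathcal A)$ is $H_I=\max\{j(I')-j(I):I'\in\mathcal A,\ I'\subset I\}$, and we set $H_I=0$ for other $I$. Define
$$
\operatorname{pen}(m)=\sum_{I\in T(\mathcal A)}(1+H_I)^4+\sum_{I\in\mathcal A}e^{d_I}.
$$
The coefficients form an array $(\theta_{I,k})$, indexed by all dyadic $I$ and all $k\ge0$, such that
$$
\sum_{k\ge1}|\theta_{I,k}|\le1.\tag{1}
$$
To $I\in\mathcal A$ we attach the polynomial $g_I=\sum_{k<d_I}\theta_{I,k}y_I^k$, whose oscillation on $I$ is at most 1. Put $g(x)=g_I(x)$ for the smallest $I\in\mathcal A$ that contains $x$, and $g(x)=0$ if there is none. The corresponding density is
$$
p=e^{g-c},\qquad e^c=\int_0^1e^{g(x)}\,dx.
$$

The array is written in *layers*. A layer consists of a nonempty finite family $S$ of disjoint dyadic intervals, a rational number $z$, and, for each $I\in T(S)$, an integer $t_I\ge0$ and a polynomial $u_I$ with integer coefficients. For each $\Delta\in S$, the layer replaces $(\theta_{\Delta,k})_k$ by the coefficients, relative to $y_\Delta$, of
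$$
z+\sum_{I\supset\Delta}2^{-s_I}u_I(y_I),\qquad s_I=\sum_{I'\supset I}t_{I'}.\tag{2}
$$

We draw a layer as follows. Starting from $[0,1)$, keep each half of a kept interval with probability $1/3$, and let $S$ be the family of minimal kept intervals. Give each $t_I$, and the formal degree of each $u_I$, the geometric law with parameter $1/2$ on $\{0,1,\ldots\}$. Draw the coefficients of the $u_I$, and two further integers $k$ and $l$, from the law on $\mathbb Z$ proportional to $(1+|\cdot|)^{-2}$, and set $z=k/(1+|l|)$. All choices are independent. Let $Q$ be the resulting law, conditioned on the event that (1) holds for every $\Delta\in S$.

Starting from the zero array, we apply a list $\omega=(\omega_1,\ldots,\omega_\ell)$ of $\ell\ge0$ layers in succession. The list has probability $\rho(\omega)=2^{-\ell-1}\prod_iQ(\omega_i)$. On the countable set of pairs $\tau=(m,\omega)$ we define the prior
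$$
\Pi(\tau)\propto e^{-\kappa\operatorname{pen}(m)}\,\rho(\omega)\,e^{-|c|}.\tag{3}
$$
Here $\kappa$ is any fixed number with $\kappa\ge\kappa_0$, where $\kappa_0\ge5$ is a universal constant determined in the proof of Lemma 9. We also write $\Pi$ for the induced prior on densities.

Let $\bar\beta=\lceil\beta\rceil$. For an interval $U$, let $C^\beta(U,L)$ be the set of functions $f$ on $U$ such that $|f^{(k)}|\le L$ for $0\le k<\bar\beta$ and
$$
|f^{(\bar\beta-1)}(x)-f^{(\bar\beta-1)}(x')|\le L|x-x'|^{\beta-\bar\beta+1}.
$$

**THEOREM 1.** *For all $\beta>0$, $L>0$ and $1\le r<\infty$ there is a constant $C$ such that, for every probability density $p_0\in C^\beta([0,1),L)$ and every $n$,*
$$
\mathrm E_0\int\|p-p_0\|_r^r\,d\Pi(p\,|\,X_1,\ldots,X_n)\le C\epsilon_{n,\beta}^r.
$$
*Moreover, $\Pi\big(p:\|p-p_0\|_r\le C\epsilon_{n,\beta}\,|\,X_1,\ldots,X_n\big)\to1$ almost surely.*

For $r=2$ this gives the conclusion of Ghosal, Lember and van der Vaart (2003), for a different prior, without the logarithmic factor, the restriction on $\beta$, the lower bound on $p_0$ or the constant $M$. By Jensen's inequality the posterior mean also attains the rate $\epsilon_{n,\beta}$, for every finite $r$.

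Theorem 1 is the case $U=[0,1)$ of the following local statement.

**THEOREM 2.** *For every dyadic interval $U$ and all $\beta>0$, $L>0$ and $1\le r<\infty$ there is a constant $C$ with the following property. Let the observations be drawn from any probability measure $P_0$ on $[0,1)$ whose restriction to $U$ has a density $p_0\in C^\beta(U,L)$. Then, for every $n$,*
$$
\mathrm E_0\int\!\!\int_U|p-p_0|^r\,dx\,d\Pi(p\,|\,X_1,\ldots,X_n)\le C\epsilon_{n,\beta}^r.
$$
*Moreover, the posterior probability that both*
$$
\int_U|p-p_0|^r\,dx\le C\epsilon_{n,\beta}^r\qquad\text{and}\qquad \sup_U|p-p_0|\le e^{C(\log n)^{3/4}}\epsilon_{n,\beta}\tag{4}
$$
*tends to one almost surely.*

Outside $U$ the measure $P_0$ may be rough, singular or discrete. By a finite covering, the theorem extends to compact subsets of any open interval on which $P_0$ has a $\beta$-Hölder density. Regions of different smoothness are therefore estimated simultaneously, each at its own rate.

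One might hope to accommodate zeros in the original models by letting $M$ grow, or by changing the dimensions and their weights. The next theorem shows that this fails.

**THEOREM 3.** *Fix $q\ge2$ and $R\ge1$. For each $n$ let $\Pi_n$ be any countable mixture of priors of the following form: for some $J$ and $M$, the parameter of $p_{J,\theta}$ has a density on $\{\theta\in[-M,M]^J:\theta^T1=0\}$ whose supremum is at most $R^J$ times its infimum. Let $p_0(x)=2x$. There is a constant $b>0$, depending only on $q$ and $R$, such that, uniformly in the observations,*
$$
\Pi_n\big(p:\|p-p_0\|_2\le bn^{-3/8}\,|\,X_1,\ldots,X_n\big)\to0.
$$

This density is infinitely smooth, and $n^{-3/8}$ is polynomially slower than $\epsilon_{n,\beta}$ for every $\beta>3/2$.

The positive results have three limitations. The bound on the supremum norm in (4) has the optimal power of $n$, but is not the exact minimax rate. Our splines, unlike $\theta^TB_J$, may jump at their knots. We do not address the computation of the posterior.

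To prove Theorem 2 we repair a parameter on a set of small intervals and compare its posterior mass with that of the repaired parameter. The data outside these intervals drop out of the comparison. This resembles the Peierls argument of statistical mechanics, and the direct comparisons of models made by Hoffmann, Rousseau and Schmidt-Hieber (2015) in white noise. We also use the summation of root likelihood ratios against code lengths of Barron and Cover (1991). Priors on trees go back at least to Chipman, George and McCulloch (1998). The coding by increments in (2) follows Kolmogorov and Tikhomirov (1961) and Cohen, Dahmen, Daubechies and DeVore (2001).

The rest of the paper contains the proofs. Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the constant $C$, may depend on $\beta,L,r,U$ and $\kappa$, but not on $n$ or $P_0$. A universal constant depends on none of these. We write $|I|$ for length, $\#S$ for cardinality and $X$ for the sample, and we put
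$$
h_A^2(f,f')=\int_A\big(\sqrt f-\sqrt{f'}\big)^2.
$$
Finally, $\mathbb P$ and $\mathbb E$ refer to the joint law of $X\sim P_0^n$ and $\tau\sim\Pi(\cdot\,|\,X)$.

## 2. AUXILIARY LEMMAS

Throughout this section $U$, $P_0$ and $p_0$ are as in Theorem 2. The first lemma shows, in particular, that (3) can be normalized.

**LEMMA 4.** *For every dyadic interval $I_0$,*
$$
\sum_m\exp\Big(-3\,\#\{I\in T(\mathcal A):I\subset I_0\}-\sum_{I\in\mathcal A}d_I\Big)\le2,
$$
*where the sum is over the models whose intervals are contained in $I_0$. Also $\sum_Se^{-3\#T(S)}\le2$, where the sum is over all finite families of dyadic intervals.*

*Proof.* Let $F_k$ be the first sum restricted to models whose intervals have level less than $j(I_0)+k$. Then $F_0=1$. A nonempty model is determined by its restrictions to the two halves of $I_0$ and by the absence, or the order, of $I_0$ itself. Hence
$$
F_{k+1}\le1+e^{-3}\Big(1+\sum_{d\ge1}e^{-d}\Big)F_k^2\le1+F_k^2/4,
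$$
so $F_k\le2$ for all $k$. For the second sum the bracket is replaced by 2. ∎

**LEMMA 5.** *For every sample and every $v\ge0$,*
$$
\int\|p\|_\infty^v\,e^{\operatorname{pen}(m)+|c|}\,d\Pi(\tau\,|\,X)\le4e^{2(n+v)^2}.
$$

*Proof.* Let $H$ be the height of $[0,1)$. On each dyadic interval of level $H$ the oscillation of $\log p$ is at most 1. Since $p$ is a density, $\|p\|_\infty\le e2^H\le e^{1+H}$. As $\operatorname{pen}(m)\ge H^2$, we have
$$
\|p\|_\infty^{n+v}e^{-\operatorname{pen}(m)}\le e^{2(n+v)^2}.
$$
Use the unnormalized weights (3) in Bayes' formula. By Lemma 4, and because $\kappa\ge5$, the numerator is at most $2e^{2(n+v)^2}$. The empty model with the empty list contributes $1/2$ to the denominator. ∎

We call $\tau$ *tame* if $\operatorname{pen}(m)+|c|\le n^3$. For a tame parameter all orders satisfy $d_I\le3\log n$.

For $A\subset U$ and a positive function $f$ on $A$, define
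$$
R_A(f)=\prod_{i:X_i\in A}\frac f{p_0}(X_i)\ \exp\Big(-n\int_A(f-p_0)\Big).
$$
For $\varphi\ge0$ we have
$$
\mathrm E_0\prod_{i:X_i\in A}\varphi(X_i)=\Big(1+\int_A(\varphi-1)p_0\Big)^n\le\exp\Big(n\int_A(\varphi-1)p_0\Big).
$$
Taking $\varphi=\sqrt{f/p_0}$ and $\varphi=p_0/f$ gives
$$
\mathrm E_0R_A(f)^{1/2}\le e^{-nh_A^2(f,p_0)/2},\qquad
\mathrm E_0R_A(f)^{-1}\le\exp\Big(n\int_A\frac{(f-p_0)^2}f\Big).\tag{5}
$$

The next lemma discretizes a single polynomial piece. It is essential that its constant depends neither on $n$ nor on the size of $p_0$.

**LEMMA 6.** *There is a universal constant $C_0$ with the following property. Let $E\subset U$ be a nonempty finite union of dyadic intervals, and let $d\ge1$. There is a countable, nonrandom set $\mathcal N$ of positive functions on $E$ such that*
$$
\sum_{f\in\mathcal N}e^{-nh_E^2(f,p_0)/4}\le e^{C_0d^2}.\tag{6}
$$
*Furthermore, almost surely, for every polynomial $g$ of degree less than $d$ with oscillation at most 1 on $E$, some $f\in\mathcal N$ satisfies*
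$$
R_E(e^g)\le e^{C_0}R_E(f),\qquad nh_E^2(e^g,f)\le C_0.\tag{7}
$$

*Proof.* All constants in this proof are universal. If $n\int_Ee^g<1$, add a constant to $g$ to make this quantity equal to 1. This multiplies $R_E$ by at least $e^{-1}$ and moves $e^g$ by at most $n^{-1/2}$ in the distance $h_E$. It therefore suffices to treat the classes $\mathcal G_k$, $k\ge0$, of polynomials as in the lemma with $e^k\le n\int_Ee^g<e^{k+1}$. For $g\in\mathcal G_k$ we have $ne^g\asymp e^k/|E|$ on $E$.

Equip the polynomials of degree less than $d$ with the norm
$$
\|w\|_{(k)}=\max\Big\{\sup_E|w|,\ \Big(\frac{e^k}{|E|}\int_Ew^2\Big)^{1/2}\Big\}.
$$
By Auerbach's lemma, a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals also have norm one. In such a basis consider the lattice with coordinates in $d^{-1}\mathbb Z$. Every $g\in\mathcal G_k$ is a convex combination $\sum_i\alpha_i(g+w_i)$ of the vertices $g+w_i$ of a lattice cube that contains it. Here $\|w_i\|_{(k)}\le1$ and $\sum_i\alpha_iw_i=0$. Let $\mathcal N_k$ consist of the exponentials of all vertices that arise in this way, and let $\mathcal N=\bigcup_k\mathcal N_k$.

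The term of $\log R_E(e^g)$ that involves the data is affine in $g$. Therefore
$$
\log R_E(e^g)-\sum_i\alpha_i\log R_E(e^{g+w_i})=n\sum_i\alpha_i\int_Ee^g(e^{w_i}-1-w_i)\lesssim1.
$$
Also $nh_E^2(e^g,e^{g+w_i})\lesssim1$ for every $i$. The vertex with the largest value of $R_E$ satisfies (7).

All elements of $\mathcal N_k$ are of order $e^k/(n|E|)$ throughout $E$. Hence, for $f,f'\in\mathcal N_k$,
$$
\|\log f-\log f'\|_{(k)}\lesssim1+\sqrt n\,h_E(f,f').
$$
It follows that, for $y\ge1$, at most $(Cdy)^d$ elements of $\mathcal N_k$ satisfy $\sqrt n\,h_E(f,p_0)\le y$. Such an element has $n\int_Ef\asymp e^k$ and
$$
\Big|\Big(n\int_Ef\Big)^{1/2}-\big(nP_0(E)\big)^{1/2}\Big|\le y.
$$
This leaves $O(1)$ values of $k$ if $nP_0(E)\ge4y^2$, and $O(1+\log y)$ values otherwise. The sum in (6) is thus at most
$$
\sum_{y=1}^\infty Cy(Cdy)^de^{-(y-1)^2/4}\le e^{C_0d^2}.\qquad∎
$$

The orders in our models are unbounded. The following lemma shows that on most small intervals this does not affect the comparison of norms. Write $\|\varphi\|_{2,\Lambda}^2=|\Lambda|^{-1}\int_\Lambda\varphi^2$.

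**LEMMA 7.** *Let $g$ be a polynomial of degree less than $d$.*

*(i) For every interval $\Lambda$ we have $\sup_\Lambda|g|\le d\,\|g\|_{2,\Lambda}$.*

*(ii) In a grid of intervals of equal length, all but at most $2d^2$ intervals $\Delta$ have the following property. For every interval $\Lambda\subset\Delta$ and every polynomial $P$ of degree less than $\bar\beta$,*
$$
\sup_\Lambda|g-P|\le C\|g-P\|_{2,\Lambda},
$$
*where $C$ depends only on $\bar\beta$.*

*Proof.* For (i), expand $g$ in the normalized Legendre polynomials on $\Lambda$, the $k$th of which is bounded by $\sqrt{2k+1}$, and apply the Cauchy–Schwarz inequality.

If $g^{(\bar\beta)}\equiv0$, then (ii) follows from (i). Otherwise discard the grid intervals $\Delta$ at distance less than $d|\Delta|$ from a complex zero of $g^{(\bar\beta)}$. There are at most $(d-1)(2d+1)\le2d^2$ of these. On any other grid interval, factorization shows that $g^{(\bar\beta)}$ has constant sign and varies by a factor of at most $(1+1/d)^d\le e$.

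Rescale $\Lambda$ to $[0,1]$, put $\varphi=g-P$, and fix a smooth probability density $w$ supported in $(0,1)$. Integration by parts gives
$$
\sup|\varphi^{(\bar\beta)}|\le e\Big|\int\varphi^{(\bar\beta)}w\Big|=e\Big|\int\varphi\,w^{(\bar\beta)}\Big|\le C\|\varphi\|_2.
$$
So $\varphi$ is uniformly within $C\|\varphi\|_2$ of its Taylor polynomial of degree $\bar\beta-1$. Now apply (i) to this Taylor polynomial. ∎

We call the discarded intervals *exceptional* for $g$.

Next we approximate $p_0$, at a resolution that depends on its size. From now on $n\ge3$. Put
$$
a=\frac1{2\beta+1},\qquad\gamma=\min(\beta,1),\qquad\delta=n^{-\gamma/(1+\gamma)}.
$$
The *blocks* are the maximal dyadic intervals $W\subset U$ such that $|W|^\gamma\le\inf_W(p_0+\delta)$. They form a finite partition of $U$, and
$$
p_0+\delta\asymp|W|^\gamma\quad\text{on }W.\tag{8}
$$
Indeed, if $W\neq U$, then the parent of $W$ contains a point at which $p_0+\delta<(2|W|)^\gamma$, while $|p_0(x)-p_0(x')|\le L|x-x'|^\gamma$. If $W=U$, then the upper bound follows from $p_0\le L$.

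By (8) we have $|W|^\gamma\gtrsim\delta$, so that $\mu_W:=n|W|^{1+\gamma}\gtrsim1$. Divide $W$ into
$$
N_W=2^{k_0+\lceil a\log_2\max(1,\mu_W)\rceil}\asymp\mu_W^a
$$
dyadic intervals of equal length, called *cells*. The constant integer $k_0\ge1$ is chosen in the next proof. All cells have level $O(\log n)$.

Set $\sigma_W=|W|^\gamma N_W^{-\beta}$. Then
$$
\sigma_W\asymp|W|^{a\gamma^2}\epsilon_{n,\beta},\qquad\sigma_W\gtrsim\delta.\tag{9}
$$
The first relation uses $\gamma(2\beta+1)-(1+\gamma)\beta=\gamma^2$. The second holds because $\sigma_W/\delta\asymp\mu_W^{\gamma/(1+\gamma)-a\beta}$, and this exponent is positive.

**LEMMA 8.** *On every block $W$ there is a function $g^*$, equal on each cell to a polynomial of degree less than $\bar\beta$ whose local coefficients satisfy (1), with the following properties.*

*(i) The function $f^*=e^{g^*}$ satisfies $f^*\asymp|W|^\gamma$ and $|f^*-p_0|\lesssim\sigma_W$. Moreover, $n\int_\Delta(f^*-p_0)^2/f^*\lesssim1$ for every cell $\Delta$.*

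*(ii) Let $S$ be a nonempty set of cells of $W$, and let $z\in n^{-1}\mathbb Z$ with $|z|\le n^3+1$. There is a layer $\omega_{S,z}$, with family $S$, that writes $z+g^*$ on these cells and satisfies $-\log Q(\omega_{S,z})\lesssim\#T(S)+\log n$.*

*Proof.* As a function of $y_W$, the quotient $(p_0+\delta)/|W|^\gamma$ is at least 1 and lies in a fixed Hölder ball of order $\beta$. This follows from (8), since the rescaling multiplies the $k$th derivative, for $k\ge1$, by $|W|^{k-\gamma}\le1$, and the Hölder constant by $|W|^{\beta-\gamma}\le1$. Hence $\psi=\log(p_0+\delta)$, as a function of $y_W$, is the sum of a constant of size $O(\log n)$ and an element of a fixed Hölder ball.

For a dyadic $I\subset W$ with $j(I)=j(W)+i$, let $P_I$ be the Taylor polynomial of $\psi$ of degree $\bar\beta-1$ at the left endpoint of $I$. Then $\sup_I|\psi-P_I|\lesssim2^{-i\beta}$. Put $s_I=\lceil i\beta\rceil$. Let $I^-$ denote the parent of $I$, and start from $v_{W^-}=0$. Recursively, let $u_I$ be obtained by rounding to integers the coefficients of $2^{s_I}(P_I-v_{I^-})$ relative to $y_I$, and put
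$$
v_I=v_{I^-}+2^{-s_I}u_I(y_I).
$$
The local coefficients of $v_I-P_I$ are at most $2^{-i\beta}$ in absolute value, so $\sup_I|v_I-\psi|\lesssim2^{-i\beta}$. For $I\ne W$ it follows that $\sup_I|P_I-v_{I^-}|\lesssim2^{-i\beta}$, and hence the coefficients of $u_I$ are bounded. Those of $u_W$ are $O(\log n)$.

Let $g^*=v_\Delta$ on each cell $\Delta$. Its nonconstant local coefficients are $O(N_W^{-1}+N_W^{-\beta})$, with a constant that does not depend on $k_0$. We fix $k_0$ so large that (1) holds.

Since $|g^*-\psi|\lesssim N_W^{-\beta}$, the first two claims of (i) follow from (8) and (9). The third follows from
$$
n|\Delta|\sigma_W^2/|W|^\gamma=\mu_WN_W^{-2\beta-1}\lesssim1.
$$

For (ii), use the polynomials $u_I$ and the increments $t_I=s_I-s_{I^-}\in[0,\bar\beta]$ for the $I\in T(S)$ inside $W$, with $t_W=0$. Take $u_I=0$ and $t_I=0$ for $I\supsetneq W$. Then (2) equals $z+g^*$ on the cells of $S$. Before conditioning, the tree $T(S)$ has probability at least $9^{-\#T(S)}$. Each pair $(t_I,u_I)$ with $I\neq W$ has probability bounded away from zero, and $(t_W,u_W,z)$ has probability at least $n^{-C}$. Conditioning on (1) only increases the probability of this layer. ∎

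The last lemma is the main step. Let $S$ be a nonempty set of cells of one block. Write $A$ for their union and $j$ for their level. A dyadic interval that meets $A$ is either contained in $A$ or belongs to $T(S)$. For a model $m$ define
$$
\Gamma_S=\sum_{I\in T(\mathcal A),\,I\subset A}(1+H_I)^4+\sum_{I\in\mathcal A,\,I\subset A}e^{d_I},\qquad
V_S=\sum_{I\in\mathcal A\cap T(S),\,I\not\subset A}d_I^2,
$$
$$
G_S=1\{S\not\subset T(\mathcal A)\}\sum_{I\in T(S)}\big(1+j-j(I)\big)^4.
$$
Thus $\Gamma_S$ is the part of the penalty spent inside $A$. The term $V_S$ accounts for the polynomials that enter $A$ from outside, and $G_S$ bounds the cost of extending the tree to $S$.

**LEMMA 9.** *There is a constant $C$ such that the following holds for every $x\ge0$. Outside an event of $\mathbb P$-probability at most $8e^{-x}$, if $\tau$ is tame, then for all blocks and all nonempty sets $S$ of their cells,*
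$$
\Gamma_S+nh_A^2(p,p_0)\le C\big(\#T(S)+V_S+G_S+\log n+x\big).\tag{10}
$$

*Proof.* Fix $S$, and put $y=x+3\#T(S)$. By Lemma 4 it suffices to show that the probability that $\tau$ is tame and violates (10) for this $S$ is at most $4e^{-y}$.

*Step 1: bounds on the likelihood.* Consider a model with family $\mathcal B$, all of whose intervals meet $A$. Partition $A$ according to the smallest member of $\mathcal B$ that contains a point. There is at most one region for each $I\in\mathcal B$, with order $d_I$, and possibly one uncovered region, to which we give order 1. Choose on each nonempty region an element of the corresponding set $\mathcal N$ of Lemma 6, and join these into a function $f$ on $A$. By (5) and (6), the sum over all such $f$ satisfies
$$
\mathrm E_0\sum_fR_A(f)^{1/2}e^{nh_A^2(f,p_0)/4}\le\exp\Big(C_0+C_0\sum_{I\in\mathcal B}d_I^2\Big).
$$
Multiply by $\exp\big(-C_0-3\#T(\mathcal B)-(C_0+1)\sum d_I^2\big)$ and sum over the models. By Lemma 4 the resulting random variable has mean at most 2. With probability at least $1-2e^{-y}$, each of its terms is therefore at most $e^y$.

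Given $\tau$, take for $\mathcal B$ the members of $\mathcal A$ that meet $A$. Since $d^2\le e^d$,
$$
\#T(\mathcal B)+\sum_{I\in\mathcal B}d_I^2\le\Gamma_S+\#T(S)+V_S.
$$
Apply (7) to $\log p$ on each region, and use $h_A^2(p,p_0)\le2h_A^2(f,p_0)+2h_A^2(p,f)$. On the event just described we obtain, simultaneously for all $\tau$,
$$
\log R_A(p)\le-\tfrac14nh_A^2(p,p_0)+C_1\big(\Gamma_S+\#T(S)+V_S\big)+2y,\tag{11}
$$
where $C_1\ge1$ is universal. We set $\kappa_0=C_1+4$.

By (5), Lemma 8(i) and Markov's inequality, with probability at least $1-e^{-y}$ we also have
$$
-\log R_A(f^*)\le C\,\#S+y.\tag{12}
$$
Fix a sample for which (11) and (12) hold.

*Step 2: the repaired parameter.* Let $\tau=(m,\omega)$ be tame, and put $z=\lfloor nc\rfloor/n$. Obtain $m'$ from $m$ by deleting all intervals contained in $A$ and inserting the cells of $S$, each with order $\bar\beta$. Obtain $\omega'$ by appending $\omega_{S,z}$ to $\omega$. The spline of $\tau'=(m',\omega')$ equals $g$ outside $A$ and $z+g^*$ on $A$. Its norming constant $c'$ satisfies
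$$
e^{c'-c}=1+\int_A\big(e^{z-c}f^*-p\big).
$$
This number lies between $e^{-1}\int_Af^*\ge n^{-C}$ and $1+\int_Af^*\le C$, so $|c'-c|\lesssim\log n$. Since $z\le c$, we also have $c'-c\le\int_A(f^*-p)$. Together with $n(c-z)\le1$ this gives, for the density $p'$ of $\tau'$,
$$
\prod_{i=1}^n\frac p{p'}(X_i)=e^{n(c'-c)}\prod_{i:X_i\in A}\frac{p}{e^{z-c}f^*}(X_i)\le e\,\frac{R_A(p)}{R_A(f^*)}.\tag{13}
$$

Next we compare the penalties. An interval of the new tree that is contained in $A$ is a union of cells of $S$. At most $2^{-i}\#S$ such intervals have height $i$. Together with the new orders they thus contribute $O(\#S)$. Intervals disjoint from $A$ are unaffected. Every remaining interval $I$ belongs to $T(S)$, and its new height is at most $\max(H_I,j-j(I))$. If $S\subset T(\mathcal A)$, then $I$ was already in the old tree and $H_I\ge j-j(I)$. Consequently
$$
\operatorname{pen}(m')\le\operatorname{pen}(m)-\Gamma_S+C\,\#S+G_S.\tag{14}
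$$
Finally, $\rho(\omega')=\rho(\omega)Q(\omega_{S,z})/2$.

Let $\Xi$ denote the bracket on the right of (10). Combining (11)–(14) with Lemma 8(ii) yields
$$
\frac{\Pi(\tau\,|\,X)}{\Pi(\tau'\,|\,X)}\le\exp\Big(-(\kappa-C_1)\Gamma_S-\tfrac14nh_A^2(p,p_0)+C_2\Xi\Big)
$$
for some constant $C_2$. If (10) fails with $C=4C_2+16$, then the right side is at most
$$
\exp(-3\Gamma_S-4\Xi)\le\exp(-3\Gamma_S-\#S-y).
$$

*Step 3: summation.* The parameter $\tau$ can be recovered from $\tau'$ and the deleted intervals with their orders. So, for a fixed deleted part, the map $\tau\mapsto\tau'$ is injective, and the masses $\Pi(\tau'\,|\,X)$ sum to at most 1. The number $\Gamma_S$ depends only on the deleted part. Apply Lemma 4 to each of the at most $\#S$ maximal dyadic intervals in $A$. This shows that the sum of $e^{-3\Gamma_S}$ over all deleted parts is at most $2^{\#S}$. The posterior mass of the tame parameters that violate (10) is therefore at most $e^{-y}$. Adding the probabilities that (11) or (12) fails gives $4e^{-y}$. ∎

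## 3. PROOFS OF MAIN RESULTS

*Proof of Theorems 1 and 2.* It suffices to prove Theorem 2. Lemma 5 bounds the posterior moments for each fixed $n$, so we may assume that $n$ is large. We first show that (4) holds for every tame $\tau$ that satisfies all the inequalities (10) with $x=\log^2n$. Fix such a $\tau$ and a block $W$, and write $N=N_W$.

*Step 1: the error on one cell.* For a cell $\Delta$ of $W$, put $e_\Delta=nh_\Delta^2(p,p_0)$. Let $D_\Delta$ be the maximum of 1 and the orders $d_I$ of those $I\in\mathcal A$ for which either $I\subset\Delta$, or $I\supsetneq\Delta$ and $\Delta$ is exceptional for $g_I$. We claim that
$$
\sup_\Delta|p-p_0|\lesssim\sigma_WZ_\Delta,\qquad Z_\Delta=(1+e_\Delta)\,2^{H_\Delta}D_\Delta.\tag{15}
$$

Cut $\Delta$ into $2^{H_\Delta}$ dyadic intervals $\Lambda$ of equal length. On each of them $\varphi=\log p-g^*$ is a polynomial with oscillation at most 2. By Lemma 7, $\sup_\Lambda|\varphi|\lesssim D_\Delta\|\varphi\|_{2,\Lambda}$. By Lemma 8(i), and since $\mu_W\asymp N^{2\beta+1}$,
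$$
\eta^2:=\|e^{\varphi/2}-1\|_{2,\Lambda}^2\lesssim\frac{h_\Delta^2(p,f^*)}{|W|^\gamma|\Lambda|}\lesssim(1+e_\Delta)\,2^{H_\Delta}N^{-2\beta}.
$$
If $\eta\le1/2$, then $|e^{\varphi/2}-1|\le1/2$ somewhere in $\Lambda$, so $\varphi$ is bounded on $\Lambda$ by a universal constant. In this case $\sup_\Lambda|e^\varphi-1|\lesssim D_\Delta\eta$. If $\eta>1/2$, then $\sup_\Lambda e^\varphi\le e^2(1+\eta)^2$, so $\sup_\Lambda|e^\varphi-1|\lesssim\eta^2$. In both cases
$$
|p-f^*|=f^*|e^\varphi-1|\lesssim\sigma_WZ_\Delta.
$$
Since $|f^*-p_0|\lesssim\sigma_W$, this proves (15).

*Step 2: the orders.* Put $N'=N+\log^5n$, and apply (10) to the set $S$ of all cells of $W$. There are $O(\log n)$ dyadic intervals that strictly contain $W$. Hence $\#T(S)+G_S\lesssim N'$ and, by tameness, $V_S\lesssim\log^3n$. It follows that
$$
\sum_{I\in\mathcal A,\,I\subset W}e^{d_I}\lesssim N'.\tag{16}
$$
By Lemma 7, a given $I\in\mathcal A$ enters the definition of $D_\Delta$ for at most $2d_I^2$ cells of $W$. Therefore
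$$
\sum_\Delta D_\Delta^{3r}\lesssim N'+(\log n)^{3r+3},\qquad\max_\Delta D_\Delta\lesssim\log n.\tag{17}
$$

*Step 3: the errors and the heights.* Let $S$ be any set of $k\ge1$ cells of $W$, and put $s_k=1+\log_2(N'/k)$. Inside $W$, the number of members of $T(S)$ that lie $i$ levels above the cells is at most
$$
\min(k,N2^{-i})\le k\min(1,2^{s_k-i}).
$$
So $T(S)$ has $O(ks_k)$ members inside $W$, and
$$
\#T(S)\lesssim ks_k+\log n,\qquad G_S\lesssim ks_k^5+\log^5n.
$$
For $d,s\ge1$ we have $d^2\le s^2+C2^{-s}e^d$. With (16) this gives
$$
V_S\lesssim ks_k^3+2^{-s_k}N'+\log^3n\lesssim ks_k^3+\log^3n.
$$

Let $e_{(1)}\ge\cdots\ge e_{(N)}$ and $H_{(1)}\ge\cdots\ge H_{(N)}$ be the ordered values of $e_\Delta$ and $H_\Delta$. Applying (10) to the $k$ cells with the largest errors gives
$$
e_{(k)}\lesssim s_k^5+\frac{\log^5n}k.\tag{18}
$$
If $H_{(k)}\ge1$, then the $k$ cells with the largest heights all belong to $T(\mathcal A)$. For this set $G_S=0$ and $\Gamma_S\ge kH_{(k)}^4$. Hence, for every $k$,
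$$
H_{(k)}^4\lesssim s_k^3+\frac{\log^3n}k.\tag{19}
$$

As $s_k\lesssim\log n$, the inequalities (17)–(19) imply
$$
\max_\Delta Z_\Delta\le e^{C(\log n)^{3/4}}.\tag{20}
$$
For $k\ge\log^5n$, (18) and (19) give the better bound
$$
(1+e_{(k)})^{3r}+2^{3rH_{(k)}}\lesssim e^{Cs_k^{3/4}}\lesssim(N'/k)^{1/2}.
$$
The sum of the right side over $k\le N$ is $O(N')$. The terms with $k<\log^5n$ contribute at most $e^{C(\log n)^{3/4}}$ in total. Since $Z_\Delta^r\le(1+e_\Delta)^{3r}+2^{3rH_\Delta}+D_\Delta^{3r}$, we conclude with (17) that
$$
\sum_\Delta Z_\Delta^r\lesssim N+e^{C(\log n)^{3/4}}.\tag{21}
$$

*Step 4: summation over the blocks.* By (9), (15) and (21),
$$
\int_W|p-p_0|^r\lesssim|W|\,\epsilon_{n,\beta}^r\;|W|^{a\gamma^2r}\Big(1+\frac{e^{C(\log n)^{3/4}}}{N_W}\Big).
$$
If $|W|\ge n^{-1/4}$, then $\mu_W\ge n^{1/2}$ and $N_W\ge n^{a/2}$. Otherwise $|W|^{a\gamma^2r}\le n^{-a\gamma^2/4}$. In both cases the right side is $O(|W|\epsilon_{n,\beta}^r)$. Summing over the blocks gives the first inequality in (4). The second follows from (9), (15) and (20).

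By Lemmas 5 and 9, the $\mathbb P$-probability that (4) fails is at most
$$
8e^{-\log^2n}+4e^{2n^2-n^3}.
$$
This is summable in $n$, which proves the almost sure assertion.

*Step 5: the expectation.* By Lemma 5, the parameters that are not tame contribute $O(e^{2(n+r)^2-n^3})$ to $\mathbb E\int_U|p-p_0|^r$.

For the tame parameters, let $H^*$ be the largest height of a cell of any block. On each interval $\Lambda$ of Step 1 we have $p\le e/|\Lambda|$, so $\sup_Up\le n^C2^{H^*}$. Lemma 9, applied to single cells that belong to $T(\mathcal A)$, shows that for all $x\ge0$,
$$
\mathbb P\big(\tau\text{ is tame},\ (H^*)^4>C(\log^3n+x)\big)\le8e^{-x}.
$$
Integrating this bound gives
$$
\mathbb E\Big[1\{\tau\text{ is tame}\}\sup_U|p-p_0|^{2r}\Big]\le n^C.
$$
By the Cauchy–Schwarz inequality, the tame parameters that violate (4) contribute $O(n^Ce^{-(\log n)^2/2})$. Both contributions are $o(\epsilon_{n,\beta}^r)$, and the proof is complete. ∎

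*Proof of Theorem 3.* In this proof the implied constants depend only on $q$. Put $\epsilon=bn^{-3/8}$. The posterior is a mixture of the posteriors of the components, so it suffices to bound these uniformly. Fix a component, let $\Theta$ be its parameter set, and suppose that
$$
\Theta_\epsilon=\{\theta\in\Theta:\|p_{J,\theta}-p_0\|_2\le\epsilon\}
$$
is nonempty.

We first show that $K$ must be large. The infimum of $\int_0^1(e^{P(x)}-2x)^2dx$ over the polynomials $P$ of degree less than $q$ is positive. Otherwise $\log(2x)$ would be an almost everywhere limit of such polynomials, and hence itself a polynomial. Rescaling $[0,1/K]$ to $[0,1]$ now gives $\epsilon^2\gtrsim K^{-3}$. Thus
$$
K\gtrsim\epsilon^{-2/3}\to\infty,\qquad n\epsilon^2=b^{8/3}\epsilon^{-2/3}\lesssim b^{8/3}K.\tag{22}
$$

Next we show that many coefficients are confined to short intervals. Let $F$ be a fixed smooth function on $[0,1]$ that equals $\log p_0$ on $[1/5,1]$. Let $\xi_j$ be the Greville points, that is, the knot averages; $\xi_j$ lies in the support of $B_{J,j}$. Schoenberg's approximation satisfies
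$$
\Big\|F-\sum_jF(\xi_j)B_{J,j}\Big\|_\infty\lesssim K^{-2}
$$
(de Boor, 1978, Chapter XI), and $K^{-2}\lesssim\epsilon$ by (22).

Given $\theta\in\Theta_\epsilon$, call a knot interval in $[1/4,1]$ *good* if the mean of $(p_{J,\theta}-p_0)^2$ over it is at most $100\epsilon^2$. At most $K/100$ of the knot intervals in $[1/4,1]$ are not good. On three quarters of a good interval we have $|p_{J,\theta}-p_0|\le20\epsilon$. There the polynomial
$$
\sum_j\big(\theta_j-c_J(\theta)-F(\xi_j)\big)B_{J,j}
$$
is $O(\epsilon)$. By Remez' inequality, a polynomial of degree less than $q$ that is bounded by 1 on three quarters of an interval is $O(1)$ on the whole interval. The $q$ B-splines that do not vanish on a knot interval form a basis of these polynomials, and up to scaling only finitely many such bases occur. Hence the corresponding coefficients satisfy
$$
|\theta_j-c_J(\theta)-F(\xi_j)|\le C_3\epsilon,\tag{23}
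$$
where $C_3$ depends only on $q$.

For large $n$ there are good intervals in $[0.25,0.3]$ and in $[0.9,1]$, and at least $K/5$ of them in $[0.5,0.75]$. Comparing (23) in these three ranges shows that the coefficients belonging to the middle range satisfy
$$
|\theta_j|\le M-1/10.\tag{24}
$$
Put $N=\lfloor K/10\rfloor$. Then $\Theta_\epsilon$ is covered by at most $2^J$ sets $\Theta_G$, where $G$ is a set of $2N$ indices and $\Theta_G$ consists of the $\theta\in\Theta_\epsilon$ that satisfy (23) and (24) for all $j\in G$.

Finally we show that each $\Theta_G$ has small posterior mass. Divide $G$ into pairs $(j_i,j_i')$, and let $\mathbf e_j$ be the unit vectors. For a fixed integer $t\ge1$ and $k\in\{-t,\ldots,t\}^N$, put
$$
v_k=3C_3\epsilon\sum_{i=1}^Nk_i(\mathbf e_{j_i}-\mathbf e_{j_i'}).
$$
By (24), the translates $\Theta_G+v_k$ are contained in $\Theta$ for large $n$. They are disjoint: by (23) each difference $\theta_{j_i}-\theta_{j_i'}$ ranges on $\Theta_G$ over an interval of length at most $4C_3\epsilon$, and it is shifted by $6C_3\epsilon k_i$.

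Let $\mathcal L(\theta)=\prod_ip_{J,\theta}(X_i)$. The second derivative of $c_J$ in a direction $v$ is a variance of $v^TB_J$, and hence is at most $\|v\|_\infty^2$. For every sample, therefore,
$$
\tfrac12\big(\mathcal L(\theta+v)+\mathcal L(\theta-v)\big)\ge\sqrt{\mathcal L(\theta+v)\mathcal L(\theta-v)}\ge\mathcal L(\theta)\,e^{-n\|v\|_\infty^2/2}.
$$
Integrating over $\Theta_G$ and summing over $v=v_k$ gives
$$
\int_\Theta\mathcal L\ge(2t+1)^Ne^{-5C_3^2t^2n\epsilon^2}\int_{\Theta_G}\mathcal L.
$$
The posterior mass of $\Theta_\epsilon$ within the component is thus at most
$$
(2R)^J(2t+1)^{-N}e^{5C_3^2t^2n\epsilon^2}.
$$
Choose $t$, depending only on $q$ and $R$, so that $(2R)^J(2t+1)^{-N}\le e^{-2K}$ for all large $K$. By (22) we can then choose $b$ so small that the last factor is at most $e^K$. The resulting bound $e^{-K}$ tends to zero by (22), uniformly in the component and the observations. ∎
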